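# Certifying the min length directed cycle: a lower bound for linear certificates, and faster randomized certificates for polynomially bounded integer lengths

Claude

*Autonomous unpublished manuscript*

## Abstract

Orlin and Sedeño-Noda find a minimum length directed cycle in a network with $n$ nodes and $m$ arcs in $O(nm)$ time. They argue heuristically that even proving a given cycle optimal should take $\Omega(nm)$ steps. We show that the answer depends on the kind of proof. The first kind is a solution of a linear system that depends only on the graph, as node potentials are. At every density there are graphs for which such a system needs $mn^{1-o(1)}$ inequalities, and on dense graphs the bound is $\Theta(n^3)$. No complexity hypothesis is used. The second kind is a written proof checked by a randomized verifier. For integer lengths of absolute value at most $n^\gamma$, with $\gamma$ fixed, we give one that is checked in $\tilde O(mn^{1-1/(\lceil\gamma\rceil+4)})$ time. For unit lengths the time is $\tilde O(n\sqrt m)$. In strongly connected graphs whose cycles all have positive length, the same bounds apply to the diameter, the radius and the sum of all distances.

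## 1 Introduction.

We study the work needed to prove that a given cycle is a Minimum Length Directed Cycle (MLDC) of a graph $G=(V,A)$ with $n$ nodes, $m$ arcs and no negative cycle. Orlin and Sedeño-Noda [17] find such a cycle in $O(nm)$ time. Agarwal and Ramachandran [1] conjectured that no polynomial improvement is possible. Lincoln, Vassilevska Williams and Williams [16] derived this, for $m=\Theta(n^{1+1/\ell})$, from a hypothesis on minimum weight cliques. Alman and Vassilevska Williams [3] have since refuted that hypothesis and solved the dense case in truly subcubic time. Their bound does not improve on $nm$ for sparse graphs.

The reason offered in [17] for the difficulty of the MLDC concerns certificates. One vector of node potentials proves in $O(m)$ time that a cycle has minimum *mean* length. To prove that a cycle has minimum length, it seems necessary to exclude a shorter cycle through each node separately. This amounts to $n$ shortest path computations of $m$ steps each.

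We first turn this argument into a theorem for every certificate that, like node potentials, is a solution of a fixed linear system. Such a system needs $\Omega(nm)$ inequalities for some graphs with $m=\Theta(n^{1+1/\ell})$, for each fixed integer $\ell\ge1$. It needs $nm/2^{O(\sqrt{\log n\log\log n})}$ inequalities for some graphs of every density. Since $nm$ inequalities always suffice, this nearly determines the worst-case extension complexity of the problem. The closest earlier bounds that we know are for all pairs shortest paths, in the $(\min,+)$ model [15] and the path comparison model [14].

We then show that the argument fails when the verifier may toss coins. For polynomially bounded integer lengths, we give a certificate that is read and checked in $O(mn^{1-\delta})$ time, even when $m=O(n)$. Here $\delta>0$ depends on the exponent that bounds the lengths. On such sparse graphs the time is $\tilde O(n^{9/5})$ for lengths up to $n$, and $\tilde O(n^{3/2})$ for unit lengths. These results concern verification and do not find the cycle faster.

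Certificates of this kind are called Merlin–Arthur proofs. Williams [21] constructed them for evaluating a low degree arithmetic circuit at many points. Akmal et al. [2] verify all pairs shortest paths in $\tilde O(n^2)$ time, and Carmosino et al. [7] give subcubic certificates with a deterministic verifier. For $m=O(n)$, neither result improves on solving the MLDC from scratch. Interactive proofs [11] are faster to check, but the prover must be present to answer challenges. To our knowledge, ours is the first noninteractive certificate that beats $nm$ by a polynomial factor on sparse graphs.

There are two obstacles. The $n^2$ distances are too many to write down, and the direct arithmetization of a shortest path algorithm has exponential degree. We describe all of the distances by a circuit of subquadratic size and sublinear degree. The verifier then checks all $nm$ optimality conditions without computing the distances. This also certifies several other quantities that are normally obtained from $n$ shortest path computations.

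Section 2 gives definitions and initial results. Section 3 proves the lower bounds, Section 4 constructs the randomized certificates, and Section 5 concludes.

## 2 Certificates for the minimum length directed cycle: initial results.

Graphs have no loops or parallel arcs, and in time bounds we assume $m\ge n$. Arc $(i,j)$ has length $c_{ij}$, a cycle $W$ has length $c(W)$, and $d(s,v)$ is the distance from $s$ to $v$. We write $[q]=\{1,\dots,q\}$. When lengths are integers, $C\ge1$ bounds their absolute values, and $\tilde O$ hides powers of $\log(nC)$.

A *linear certificate* for $G$ is a system of linear equations and inequalities in the lengths $c$ and any number of further variables $y$. The system may depend on $G$ in any way. We require, for every $c\ge0$, that it has a solution $y$ if and only if every cycle has length at least 1. Other positive thresholds are obtained by scaling. The *size* of the certificate is its number of inequalities.

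The following lemma is well known.

**LEMMA 2.1.** *Every graph has a linear certificate of size $nm$.*

*Proof.* For each node $s$ and arc $(i,j)$, require that $c_{ij}+y_s(i)-y_s(j)$ be at least 1 if $j=s$, and at least 0 otherwise. The inequalities for $s$ are solvable exactly when there is no negative cycle after 1 is subtracted from the arcs entering $s$. This holds for every $s$ exactly when all cycles have length at least 1. ∎

A *randomized certificate* for a statement is a string given to a randomized verifier. If the statement is true, some string is always accepted. If it is false, every string is rejected with probability at least $1/2$. The string is fixed before any coin is tossed, so repetition lowers the error. The verification time includes reading the whole string.

A *circuit* consists of inputs, the constants 0 and 1, and gates that add or multiply two values modulo 2. Its *size* is the number of gates, counting inputs. Constants have degree 0 and inputs have degree 1. An addition gate takes the larger degree of its two arguments, and a multiplication gate takes the sum. The *degree* of the circuit is the largest degree of a gate.

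Addition, subtraction and comparison of $b$-bit integers have circuits of size and degree polynomial in $b$. For example, the carry recurrence $z_{i+1}=x_iy_i+z_i(x_i+y_i)$ raises the degree by only one at each position. The OR of $b$ bits has degree $b$.

The next lemma combines the protocol of Williams [21] with the modulus amplification of Toda, Yao, and Beigel and Tarui (see [6]). It lets us compute modulo 2 and still count over the integers. We include a proof.

**LEMMA 2.2.** *Consider a circuit with $I$ inputs, size $S$ and degree $D\ge1$, whose gates have nonnegative integer weights of sum less than $2^w$. Let $x^1,\dots,x^n\in\{0,1\}^I$, and let $N_s$ be the total weight of the gates that equal 1 on $x^s$. Up to factors polynomial in $w$ and $\log(nDS)$, the list $N_1,\dots,N_n$ has a randomized certificate that is verified in time $nI+nD+S$ and constructed in time $nDS$.*

*Proof.* Read the circuit over the integers, so that each gate $g$ computes a polynomial $g(x)$. If $y\equiv a \pmod{2^i}$ with $a\in\{0,1\}$, then $3y^2-2y^3\equiv a\pmod{2^{2i}}$. Let $\psi$ be the $\lceil\log_2w\rceil$-fold iterate of this polynomial. Its degree is at most $3w^2$. Put
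$$F(x)=\sum_g \text{weight}(g)\,\psi(g(x)).$$
Then $F(x^s)\equiv N_s\pmod{2^w}$.

Let $\Delta=3w^2Dn$. Choose the least $t$ of the form $2\cdot3^j$ with $2^t\ge2\Delta$. The polynomial $\varphi=\xi^t+\xi^{t/2}+1$ is irreducible modulo 2. Hence every element of the ring $R=\mathbb Z[\xi]/(2^w,\varphi)$ that is nonzero modulo 2 is a unit.

Let $\Omega$ consist of the $2^t$ elements of $R$ with coefficients in $\{0,1\}$. Differences of distinct elements of $\Omega$ are units, and so Vandermonde matrices on $\Omega$ are invertible. Thus interpolation on $\Omega$ is possible, and a nonzero polynomial of degree at most $\Delta$ has at most $\Delta$ roots in $\Omega$.

Fix distinct $\omega_1,\dots,\omega_n\in\Omega$. Let $X(z)$ be the vector of polynomials of degree less than $n$ with $X(\omega_s)=x^s$. The certificate is the polynomial $P(z)=F(X(z))$, of degree at most $\Delta$.

The verifier picks a random $\rho\in\Omega$. It computes $X(\rho)$ by Lagrange's formula, evaluates $F$ there, and compares the result with $P(\rho)$. A wrong polynomial is detected with probability at least $1/2$. It then reads $N_s$ from $P(\omega_s)$.

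Fast multipoint evaluation [10] gives the values $P(\omega_s)$ and the Lagrange denominators in a number of ring operations nearly linear in $\Delta$. The remaining work is $O(nI+\Delta+Sw)$ ring operations. To construct $P$, evaluate the circuit on $X(z)$ using fast polynomial multiplication. ∎

## 3 Linear certificates need nearly nm inequalities.

We use the rectangle covering method of Yannakakis [22], applied to a version of the unique disjointness matrix of Fiorini et al. [8].

Let $Q_1,\dots,Q_k$ be disjoint nonempty finite sets with union $Q$. A *transversal* $\sigma$ consists of one element $\sigma_i$ from each $Q_i$. A *rectangle* is a product $\mathcal U\times\mathcal S$, where $\mathcal U$ is a family of subsets of $Q$ and $\mathcal S$ is a family of transversals. It is *valid* if none of its pairs $(U,\sigma)$ has $|U\cap\sigma|=1$. A pair is *disjoint* if $U\cap\sigma=\emptyset$.

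The next lemma extends an induction of Kaibel and Weltge [13] to transversals of large sets.

**LEMMA 3.1.** *At least $2^{-k}\prod_i|Q_i|$ valid rectangles are needed to cover all disjoint pairs.*

*Proof.* There are $2^{|Q|-k}\prod_i|Q_i|$ disjoint pairs. We show by induction on $k$ that a valid rectangle $\mathcal U\times\mathcal S$ contains at most $2^{|Q|}$ of them. This is clear for $k=0$.

For a subset $U'$ of $Q\setminus Q_1$ and a transversal $\sigma'$ of $Q_2,\dots,Q_k$, let
$$\mathcal J(U')=\{U_1\subseteq Q_1: U_1\cup U'\in\mathcal U\},\qquad H(\sigma')=\{a\in Q_1:\{a\}\cup\sigma'\in\mathcal S\}.$$
For each $T\subseteq Q_1$, define the rectangle
$$R_T=\{U':\text{some }U_1\in\mathcal J(U')\text{ lies in }T\}\times\{\sigma':H(\sigma')\not\subseteq T\}.$$
Any pair in $R_T$ extends to a pair in $\mathcal U\times\mathcal S$ with the same intersection, using some $U_1\subseteq T$ and some $a\notin T$. Hence $R_T$ is valid.

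Fix a disjoint pair $(U',\sigma')$, and write $\mathcal J=\mathcal J(U')$ and $H=H(\sigma')$. The pair has $|\mathcal J||H|$ extensions in $\mathcal U\times\mathcal S$. By validity, every $U_1\in\mathcal J$ is disjoint from $H$. Therefore the sets $T=U_1\cup H'$, with $U_1\in\mathcal J$ and $H'\subsetneq H$, are all distinct. Each has $(U',\sigma')\in R_T$, and there are $|\mathcal J|(2^{|H|}-1)\ge|\mathcal J||H|$ of them.

So the number of disjoint pairs in $\mathcal U\times\mathcal S$ is at most the sum of the numbers in the rectangles $R_T$. By induction, this is at most $2^{|Q_1|}2^{|Q|-|Q_1|}$. ∎

For $k\ge2$, we say that $G$ *displays* $Q_1,\dots,Q_k$ if the following conditions hold.

1. For some positive lengths $c^0$, the minimum length cycles of $G$ are cycles $W_\sigma$, one for each transversal $\sigma$.
2. For every $i<j$ there is a set of arcs that meets each $W_\sigma$ in exactly one arc, and this arc determines $\sigma_i$ and $\sigma_j$.

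**LEMMA 3.2.** *If $G$ displays $Q_1,\dots,Q_k$, then every linear certificate for $G$ has size at least $2^{-k}\prod_i|Q_i|$.*

*Proof.* Scale $c^0$ so that $c^0(W_\sigma)=1$. For $U\subseteq Q$, the quantity $(|U\cap\sigma|-1)^2$ is a sum of functions of pairs $(\sigma_i,\sigma_j)$. By the second condition, there is a vector $f^U$ on the arcs with $f^U(W_\sigma)=(|U\cap\sigma|-1)^2$ for all $\sigma$.

Let $c^U=c^0+\eta f^U$. For small $\eta>0$, these lengths are positive and every cycle has length at least 1. Let $y^U$ be a solution of the certificate for $c^U$.

Write the inequalities of the certificate as $g_t(c,y)\ge0$. Minimize $c(W_\sigma)$ subject to the certificate and $c\ge0$. The minimum is 1, and it is attained at $c^0>0$. By duality and complementary slackness, there are multipliers $\lambda_{\sigma t}\ge0$ such that every feasible $(c,y)$ satisfies $c(W_\sigma)-1=\sum_t\lambda_{\sigma t}g_t(c,y)$. In particular,
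$$\eta\,(|U\cap\sigma|-1)^2=\sum_t\lambda_{\sigma t}\,g_t(c^U,y^U).$$
All terms on the right are nonnegative. Hence the rectangles $\{U:g_t(c^U,y^U)>0\}\times\{\sigma:\lambda_{\sigma t}>0\}$ are valid and cover every disjoint pair. Lemma 3.1 completes the proof. ∎

**THEOREM 3.1.** *For every fixed integer $\ell\ge1$, there are arbitrarily large graphs with $m=\Theta(n^{1+1/\ell})$ whose linear certificates all have size $\Omega(nm)$. In particular, the worst-case size on $n$ nodes is $\Theta(n^3)$.*

*Proof.* We use the graph from the clique reduction in [16]. Let $k=2\ell+1$, let each $Q_i$ have $q$ elements, and take indices modulo $k$. Layer $i$ has a node for each tuple in $Q_i\times\dots\times Q_{i+\ell-1}$. A node of layer $i$ has an arc to each node of layer $i+1$ that agrees with it on their common coordinates. Thus $n=kq^\ell$ and $m=kq^{\ell+1}$.

With unit lengths, the minimum cycles have $k$ arcs and correspond to the transversals. An arc determines $\ell+1$ consecutive coordinates, and any two coordinates lie in such an interval. Lemma 3.2 gives the bound $(q/2)^k=nm/(k^22^k)$. ∎

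To reach every density, we let a node store two numbers $x,y$ as the single number $x+ty$. Convexity forces a minimum cycle to use the same $y$ throughout. This device goes back to Behrend [5] and to Ruzsa and Szemerédi. Alon, Efremenko and Sudakov [4] use it to test equality along a cycle.

**THEOREM 3.2.** *For all sufficiently large $n$ and all $n\le m\le n^2$, there is a graph with at most $n$ nodes and at most $m$ arcs whose linear certificates all have size at least $nm/2^{O(\sqrt{\log n\log\log n})}$.*

*Proof.* Let $q,B\ge1$ and $r\ge2$ be integers, and put $L=3(r-1)$. We display three copies of $[q]$ and $r$ copies of $[B]^2$. A transversal consists of $a_1,a_2,a_3$ and pairs $(x_1,y_1),\dots,(x_r,y_r)$.

The graph consists of layers arranged in a circle. Each layer has a node $(a,v)$ for every $a\in[q]$ and $v\in[3rB]^r$. The arcs from one layer to the next form a *step* of one of three types. Below, $e_j$ is the $j$th unit vector, and an arc is present only if its head is a node.

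- *Read $j,j'$.* For $y,y'\in[B]$, an arc of cost $y^2+y'^2$ goes from $(a,v)$ to $(a,v+ye_j+y'e_{j'})$.
- *Return $j$.* For $y\in[B]$ with $v_j-Ly\in[B]$, an arc of cost $-Ly^2$ goes from $(a,v)$ to $(a,v-Lye_j)$.
- *Switch.* For $a'\in[q]$, an arc of cost 0 goes from $(a,v)$ to $(a',v)$.

The circle has three parts. Each part reads every pair $j<j'$ once and ends with a switch. Just before the last switch, every $j$ is returned once. Thus every $j$ is read $L$ times, and there are $K\le3r^2$ steps.

Consider a cycle with $K$ arcs. Let $y^{(1)},\dots,y^{(L)}$ be its increments in coordinate $j$, and let $y$ be the value used in returning $j$. Since the cycle closes, the increments sum to $Ly$. Coordinate $j$ therefore contributes the cost
$$\sum_t (y^{(t)})^2-Ly^2=\sum_t(y^{(t)}-y)^2.$$
So the cycle has nonnegative cost. The cost is zero exactly when each coordinate $j$ runs through $x_j,x_j+y_j,\dots,x_j+Ly_j$ for some $x_j,y_j\in[B]$. Letting $a_i$ be the value of $a$ in part $i$, we obtain one zero cost cycle $W_\sigma$ for each transversal.

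Let $c^0$ be the cost plus $3LB^2$. Each $W_\sigma$ has length $3KLB^2$. Each arc has length at least $2LB^2$, so a cycle with $2K$ or more arcs is longer. This gives the first condition.

The arc of $W_\sigma$ that reads $j,j'$ in part $i$ determines $a_i$, $y_j$ and $y_{j'}$. It also determines $x_j$ and $x_{j'}$, because the number of earlier readings is known. The switches determine each pair among $a_1,a_2,a_3$. This gives the second condition. By Lemma 3.2, every linear certificate has size at least $q^3B^{2r}/2^{r+3}$.

It remains to choose the parameters. Let
$$\lambda=\sqrt{\log_2 n\log_2\log_2 n},\quad B=\lceil2^\lambda\rceil,\quad r_0=\lceil(\log_2n)/\lambda\rceil,\quad F=3r_0^2(3r_0)^{r_0}B^2 .$$
Then $F=2^{O(\lambda)}$. Let $q=\lceil m/(nF^2)\rceil$, so that $q\le m/n$. Let $r$ be the largest integer with $qB^r\le n/F$. For large $n$ we have $2\le r\le r_0$.

The graph has at most $3r^2q(3rB)^r\le n/B^2$ nodes. Outdegrees are at most $\max\{q,B^2\}$, so it has at most $m$ arcs. Finally,
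$$\frac{q\,(qB^r)^2}{2^{r+3}}\ge\frac{m}{nF^2}\Big(\frac n{FB}\Big)^2\,2^{-r_0-3}=\frac{nm}{2^{O(\lambda)}}.\qquad∎$$

The same bounds hold, up to a constant factor, for any fixed sequence of additions and pairwise minima that computes the minimum cycle length for all $c\ge0$. Such a sequence yields a linear certificate. Take one variable per operation, bound it above by the sum of its arguments or by each of them, and require the output to be at least 1.

## 4 Verifying the n shortest path computations in less than nm time.

In this section lengths are integers. Except where stated otherwise, $G$ is strongly connected and all of its cycles have positive length. The *summary* of $G$ lists four numbers for each node $s$:

- the minimum length of a cycle through $s$;
- the eccentricity $\max_v d(s,v)$;
- the sum $\sum_v d(s,v)$;
- the distance from $s$ to one prescribed destination.

The summary determines the length of the MLDC, the diameter, the radius and the sum of all distances. We let $b$ be a sufficiently large constant multiple of $\log(nC)$.

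**4.1 Checking distance labels.** A *labeling circuit* is a circuit together with input vectors $x^s$, one for each node $s$. On $x^s$ it must output $d(s,v)$ in binary for every node $v$. The verifier does not have to trust the circuit, because distances can be recognized by local conditions.

**LEMMA 4.1.** *Let $I,S,D$ be polynomially bounded in $nC$. If $G$ has a labeling circuit with $I$ inputs, size $S$ and degree $D\ge1$, then its summary has a randomized certificate that is verified in $\tilde O(nI+nD+S+m)$ time.*

*Proof.* The certificate contains the summary, the circuit, the vectors $x^s$, and arc sets $A_1,\dots,A_b$. The verifier checks the size and degree of the circuit. It extends $x^s$ by the name of $s$, its prescribed destination and its claimed summary.

Let $p(v)$ be the label that the circuit outputs for $v$. Call an arc $(u,v)$ *tight* if $p(v)=p(u)+c_{uv}$. The verifier appends an *error gate* for each of the following events.

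1. For an arc $(u,v)$: $p(v)>p(u)+c_{uv}$.
2. For a node $v$: $v=s$ and $p(v)\ne0$.
3. For a node $v$: $v\ne s$, and each $A_j$ contains an even number of tight arcs entering $v$.

These gates add $\tilde O(m)$ to the size and multiply the degree by $\tilde O(1)$. Lemma 2.2 certifies the number of errors for every $s$, and the verifier requires it to be zero.

Suppose there are no errors for $s$. The first two tests give $p(v)\le d(s,v)$. By the third, every $v\ne s$ has a tight incoming arc. A cycle of tight arcs would have length zero, so following tight arcs backward from $v$ leads to $s$. Hence $p(v)=d(s,v)$.

Conversely, suppose the labels are correct, and choose the sets $A_j$ uniformly at random. A given error of the third kind has probability $2^{-b}$. With probability at least $1/2$ there is no error for any $s$ or $v$.

A constant number of further uses of Lemma 2.2 certify the summary. To check a cycle length $g$, count the arcs $(u,s)$ with $p(u)+c_{us}<g$, and count those with equality. The first count must be zero and the second positive. Eccentricities are checked in the same way. After a fixed offset makes the labels nonnegative, the other two quantities are weighted sums of gates. If any polynomial in the certificate is wrong, the verifier rejects with probability at least $1/2$. ∎

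Taking all distances as inputs gives the time $\tilde O(n^2)$, as in [2]. We next reduce the number of inputs.

**4.2 Computing the labels with low degree.** Fix a constant integer $r\ge1$, and let $h\in[n]$. Hidden factors may depend on $r$. For each node $s$, fix a shortest path tree from $s$ whose paths have as few arcs as possible.

As in Ullman and Yannakakis [20], choose a set $Z$ of $O((n/h)\log n)$ nodes such that, in the tree of each $s$, every node is at most $h$ arcs below a node of $Z\cup\{s\}$. A random sample with rate $\min\{1,3\ln n/h\}$ has this property with probability at least $1-1/n$. The input $x^s$ consists of the name of $s$ and the distances $d(s,z)$ for $z\in Z$.

A *route* to $v$ is a walk with at most $h$ arcs from a node of $Z\cup\{s\}$ to $v$. The *tree route* to $v$ is the tree path from its nearest ancestor in $Z\cup\{s\}$, where $v$ counts as its own ancestor. Every prefix of a tree route is a tree route.

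We use scaling, as in Gabow [9], but with only $r$ phases. Let $B$ be the least power of two with $B^r\ge nC$. Phase $i$ measures lengths in units of $\beta_i=B^{r-i}$. The *value* in phase $i$ of a route $P$ starting at $z$ is
$$\lceil d(s,z)/\beta_i\rceil+\sum_{e\in P}\lceil c_e/\beta_i\rceil .$$

Let $M=(h+1)(B+1)$. In phase $i$, node $v$ has a *window* of $M$ consecutive integers starting at $a_i(v)$. A route is *admissible* if the value of each prefix, including the prefix with no arcs, lies in the window of the last node of that prefix. Figure 1 gives the computation.

> **Procedure Labels**($s$)
>
> for each node $v$, let $a_1(v)=-B$;
>
> for $i=1$ to $r$ do
>
> &emsp;for each node $v$, let $p_i(v)$ be the least value of an admissible route to $v$;
>
> &emsp;for each node $v$, let $a_{i+1}(v)=B\,(p_i(v)-h-1)$;
>
> output $p_r$;

Figure 1. The computation carried out by the labeling circuit.

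**LEMMA 4.2.** *In every phase all tree routes are admissible, and $p_r(v)=d(s,v)$ for every $v$.*

*Proof.* Write $d=d(s,v)$. Every route to $v$ has value at least $d/\beta_i$. The value of the tree route involves at most $h+1$ roundings, so it lies in $[d/\beta_i,\ d/\beta_i+h+1)$. In phase $r$ there is no rounding, and it equals $d$.

Since $|d|\le nC\le B\beta_1$, the value of the tree route in phase 1 lies in $[-B,\ B+h+1)$. This interval is within the first window. The same holds for every node, so all tree routes are admissible in phase 1.

Suppose they are admissible in phase $i<r$. Then $d/\beta_i\le p_i(v)<d/\beta_i+h+1$, and hence
$$d/\beta_{i+1}-(h+1)B\le a_{i+1}(v)<d/\beta_{i+1}.$$
So the value of the tree route in phase $i+1$ lies in $[a_{i+1}(v),\ a_{i+1}(v)+M)$. By induction the tree routes are admissible in every phase, and the last phase gives $p_r(v)=d$. ∎

**LEMMA 4.3.** *$G$ has a labeling circuit with $\tilde O(|Z|+1)$ inputs, size $\tilde O(mh^2(nC)^{1/r})$ and degree $\tilde O(h^{r-1})$.*

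*Proof.* We implement one phase, omitting its index. Choose random constants $\alpha_v$ and $\alpha_{j,e}$ in the field with $2^b$ elements, for nodes $v$, arcs $e$ and $j\in[h]$. A field element is stored as $b$ bits. Multiplication by a constant is linear modulo 2, so it does not raise the degree.

A route from $z$ with arcs $e_1,\dots,e_j$ has the monomial $\alpha_z\alpha_{1,e_1}\cdots\alpha_{j,e_j}$. Distinct routes have distinct monomials. For $0\le t<M$, let $f_j(v,t)$ be the sum of the monomials of the admissible routes to $v$ with $j$ arcs and value $a(v)+t$. For other $t$, let it be zero.

Then $f_0(v,t)=\alpha_v$ if $v\in Z\cup\{s\}$ and $\lceil d(s,v)/\beta\rceil=a(v)+t$, and it is zero otherwise. For $j\ge1$ and $0\le t<M$,
$$f_j(v,t)=\sum_{e=(u,v)}\alpha_{j,e}\,f_{j-1}(u,\,t-\Delta_e),\qquad \Delta_e=a(u)+\lceil c_e/\beta\rceil-a(v).$$

To shift an array by $\Delta_e$, compute the bits of $\max\{\Delta_e,0\}$ and $\max\{-\Delta_e,0\}$. For each such bit $\theta$, replace the array $y$ by $y+\theta(y+y')$, where $y'$ is $y$ shifted by the corresponding signed power of two and padded with zeros. Each of these $O(b)$ operations *adds* the degree of $\theta$ to the degree of the array. All arrays $f_j$ are thus computed with $\tilde O(mhM)$ gates.

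Let $F(v,t)=\sum_{j\le h}\sum_{t'\le t}f_j(v,t')$. As a polynomial in the constants $\alpha$, it is nonzero exactly when $p(v)\le a(v)+t$. Its degree in these constants is at most $h+1$. By the Schwartz–Zippel lemma, a nonzero such polynomial vanishes with probability at most $(h+1)/2^b$.

The windows in Figure 1 do not depend on the constants. We may therefore take a union bound over the $rn^2M$ choices of phase, $s$, $v$ and $t$. With probability at least $1/2$, none of the nonzero polynomials vanishes. Fix constants with this property.

Let $o(v,t)$ be the OR of the bits of $F(v,t)$, and let $o(v,-1)=0$. Then $o(v,t)+o(v,t-1)$ is 1 modulo 2 exactly for $t=p(v)-a(v)$. Each bit of $p(v)-a(v)$ is a sum of these indicators. The number of gates for the phase remains $\tilde O(mhM)=\tilde O(mh^2(nC)^{1/r})$.

In phase 1 the shifts $\Delta_e$ are constants, so $p_1$ has degree $\tilde O(1)$. Suppose $p_i$ has degree $D_i$. In phase $i+1$, the bits $\theta$ and the array $f_0$ have degree $\tilde O(D_i)$. Each of the $h$ rounds adds $\tilde O(D_i)$ to the degree, and extracting $p_{i+1}$ multiplies it by $\tilde O(1)$. Hence $D_{i+1}=\tilde O(hD_i)$, and $D_r=\tilde O(h^{r-1})$. ∎

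**THEOREM 4.1.** *Let $G$ be strongly connected, with integer lengths of absolute value at most $C$ and with all cycles positive. For fixed $r\ge1$ and any $h\in[n]$, its summary has a randomized certificate that is verified in time*
$$\tilde O\big(n^2/h+nh^{r-1}+mh^2(nC)^{1/r}\big)$$
*and constructed in expected time $\tilde O(nmh^{r+1}(nC)^{1/r})$. The term $n^2/h$ may be omitted if every pair of nodes is joined by a shortest path with at most $h$ arcs.*

*Proof.* Combine Lemmas 4.1 and 4.3. For the last assertion, take $Z=\emptyset$.

To construct the certificate, compute all distances in $\tilde O(nm)$ time. Make the random choices, test the circuit on its $n$ inputs, and repeat if the test fails. The expected number of trials is constant. Lemma 2.2 bounds the time to construct the polynomials. ∎

**THEOREM 4.2.** *Fix $\gamma\ge0$. Let $G$ be any graph with no negative cycle and with integer lengths of absolute value at most $n^\gamma$. The optimality of an MLDC has randomized certificates with the following verification times.*

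*(a) $\tilde O(mn^{1-1/(\lceil\gamma\rceil+4)})$.*

*(b) For each fixed $\varepsilon>0$, $O(n^{2-\delta}+mn^\varepsilon)$ for some $\delta>0$ depending on $\gamma$ and $\varepsilon$. This certificate is constructed in $O(mn^{1+\varepsilon})$ expected time.*

*(c) For each fixed $\varepsilon>0$, $O(mn^\varepsilon)$, provided that any two nodes of the same strongly connected component are joined by a shortest path with $n^{o(1)}$ arcs.*

*Proof.* The certificate begins with node potentials for which all reduced costs are nonnegative. If the given cycle has length zero, nothing more is needed. Otherwise, the verifier checks that the arcs of reduced cost zero contain no cycle. This proves that all cycles are positive.

We then apply Theorem 4.1 to each strongly connected component that contains an arc, replacing $h$ by the number of its nodes if that is smaller. The running times sum to at most the stated bound for $n$ and $m$.

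For (a), take $r=\lceil\gamma\rceil+4$ and $h=\lceil n^{1/r}\rceil$. The three terms are $O(n^{2-1/r})$, $O(n^{2-1/r})$ and $O(mn^{(\gamma+3)/r})$. Each is $O(mn^{1-1/r})$.

For (b), take $r>(\gamma+3)/\varepsilon$, $h=\lceil n^{1/r^2}\rceil$ and any positive $\delta<1/r^2$. For (c), take the same $r$ and let $h$ be the given bound on the number of arcs. ∎

**4.3 Small positive lengths.** When the lengths are small and positive, one phase suffices if the circuit also stores the distances from the nodes of $Z$. We need a small circuit of low degree for the minimum. The construction combines Razborov's approximation of OR [18] with sampling, as in Reischuk [19].

**LEMMA 4.4.** *Suppose we are given at most $n$ lists, each of $N\le n+1$ integers with $b$ bits. Some circuit of size $\tilde O(N)$ and degree $\tilde O(1)$ computes the minimum of every given list.*

*Proof.* Append its position to each number, so that the numbers in a list are distinct. Replace every long OR below by the OR of $b$ random parities of its arguments. Each replacement errs with probability at most $2^{-b}$.

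The minimum of $J$ numbers now has a circuit of size $\tilde O(J^2)$ and degree $\tilde O(1)$. Select the number that no other number beats, breaking ties by position.

Let $J=\lceil\sqrt N\rceil$. Compute the minimum $\tau$ of $bJ$ randomly sampled numbers. Except with probability $e^{-b}$, at most $J$ numbers are less than or equal to $\tau$.

Distribute the positions at random among $2J$ buckets. In each bucket, add bitwise modulo 2 the numbers that are at most $\tau$. Keep the result if it equals a number in the bucket, and otherwise replace it by $\tau$. Every result is a number of the list. With probability at least $1/2$, the minimum is the only summand in its bucket and so is one of the results.

Repeat the distribution $b$ times, and take the minimum of the $2bJ$ results. The size is $\tilde O(N)$. Only a constant number of stages are composed, so the degree is $\tilde O(1)$. A union bound shows that some choice is correct for all the lists. ∎

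**THEOREM 4.3.** *If $G$ is strongly connected and has lengths in $[C]$, its summary has a randomized certificate that is verified in $\tilde O(n\sqrt{mC})$ time. The same bound holds for the optimality of an MLDC in any graph with such lengths.*

*Proof.* If $mC>n^2$, use the $\tilde O(n^2)$ certificate of Section 4.1. Otherwise let $h=\lfloor n/\sqrt{mC}\rfloor$, and use the same set $Z$ and inputs $x^s$ as before.

Let $f(v,0)$ be 1 if $v=s$ and 0 otherwise, and let $f(v,t)=0$ for $t<0$. For $1\le t\le hC$, let
$$f(v,t)=\sum_{e=(u,v)}\alpha_{t,e}\,f(u,t-c_e),$$
with random field constants $\alpha_{t,e}$. Distinct walks from $s$ give distinct monomials. As in Lemma 4.3, prefix sums then give a label $p'(v)$ equal to $d(s,v)$ whenever $d(s,v)\le hC$. If all prefix sums vanish, set $p'(v)=nC$. This part has size $\tilde O(mhC)$ and degree $\tilde O(1)$.

Store the distances $d(z,v)$, for $z\in Z$, as constants. By Lemma 4.4, the labels
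$$p(v)=\min\Big\{p'(v),\ \min_{z\in Z}\big(d(s,z)+d(z,v)\big)\Big\}$$
are computed with $\tilde O(n^2/h)$ further gates and degree $\tilde O(1)$.

Every candidate in the minimum is at least $d(s,v)$. If the tree route to $v$ starts at $s$, then $p'(v)=d(s,v)$. Otherwise its first node $z$ gives equality. Lemma 4.1 now gives the time $\tilde O(n^2/h+mhC)=\tilde O(n\sqrt{mC})$.

For the MLDC, treat each strongly connected component separately. ∎

## 5 Conclusions.

The $nm$ shortest path inequalities are, up to a factor $n^{o(1)}$, the smallest linear certificate for the MLDC in the worst case, at every density. The gap between the minimum mean cycle and the minimum length cycle noted in [17] is therefore real for linear programming duality. It is not a barrier to verification in general. With polynomially bounded integer lengths, a randomized verifier needs polynomially less than $nm$ time on every graph.

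Several questions remain. The exponent in Theorem 4.2(a) depends on $\gamma$, and we obtain no saving on sparse graphs with arbitrary real lengths. We do not know whether the verifier can be made deterministic, or whether almost linear time is possible without the hypothesis of Theorem 4.2(c). We also do not know whether the subpolynomial loss in Theorem 3.2 is necessary.
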